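# MaxMin-RLHF with $k$ Rewards: An Impossibility Result for Clustering and an Asymptotically Optimal Alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxMin-RLHF clusters annotators, fits a Bradley–Terry reward to each cluster, and optimizes the policy for the worst-off cluster. We determine how far this design can go when there are more preference types than reward models. We assume unlimited data, an unrestricted reward class, and annotator rewards of range $B$, with all rewards centered at the reference policy. First, we construct populations of $n$ annotators and $O(\log n)$ prompts on which every partition into fewer than $n$ clusters loses a constant amount of egalitarian welfare. Next, we allow $k$ rewards to be fitted to arbitrary reweightings of the annotators and combined with arbitrary nonnegative coefficients. For fixed $B$ and KL coefficient $\beta$, the optimal worst-case loss is then $(1+o(1))B^2/(4\beta k)$ as $k\to\infty$. It is attained by keeping $k$ suitably chosen annotators and discarding the rest. Finally, if each cluster averages its members' rewards instead of pooling their comparisons, the optimal worst-case loss falls to $\Theta(B^2/(\beta k^2))$ for $k\ge\max\{7,B/\beta\}$.

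## 1 Introduction

Reinforcement learning from human feedback (RLHF) summarizes the comparisons of many people in one reward model. Chakraborty et al. (2024) gave an impossibility result for this practice: when groups disagree, one pooled reward leaves some group misaligned. Their remedy, MaxMin-RLHF, assigns every annotator to a cluster, fits one reward per cluster, and maximizes the smallest cluster utility. Its motivation is the egalitarian rule, which ranks outcomes by the worst-off individual.

Their language-model experiments have two preference types and two reward models. A real population has many more types than a training run has reward models, so some cluster must pool people who disagree. Later work quantifies the harm of pooling for one reward (Siththaranjan et al., 2024; Gölz et al., 2025). Other work bounds the data needed to estimate a reward for each group or individual (Park et al., 2024; Zhong et al., 2024; Mukherjee et al., 2025). Neither line answers the following question:

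*Can a bounded number of well-chosen clusters deliver the egalitarian policy?*

We show that it cannot, even if the clustering is chosen with full knowledge of the population. This leads to a second question:

*What is the best use of $k$ reward models, and how much welfare must be lost?*

Our contributions are as follows, all in the model of Section 2.

**(1) An impossibility result for every clustering.** On our population of $n$ annotators, every partition into at most $n-1$ clusters has a loss bounded below independently of $n$. With $k\ll n$ clusters, hard or soft, almost all of the attainable gain is lost. Yet four of the annotators, used alone, give the exact optimum (Theorem 1).

**(2) The sharp price of $k$ Bradley–Terry rewards.** Allow any reweighting or filtering of the annotators and any nonnegative combination of the fitted rewards. For fixed $B$ and $\beta$, the optimal worst-case loss is $(1+o(1))B^2/(4\beta k)$. A *jury* of $k$ individual annotators attains it, so pooling cannot improve even the leading constant (Theorem 2).

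**(3) A quadratic improvement from averaging.** If cluster rewards are averages of individual rewards, the best partition has worst-case loss $\Theta(B^2/(\beta k^2))$ for $k\ge\max\{7,B/\beta\}$ (Theorem 3).

To our knowledge, these are the first lower bounds on egalitarian welfare for $k$ reward models whose training populations are chosen freely. Appendix B discusses earlier work and the techniques we borrow.

## 2 Preliminaries

Prompts $x$ and responses $y$ range over finite sets, and prompts follow a fixed distribution. We write $\mathrm{KL}(\pi\|\pi')$ for the divergence between two policies, averaged over prompts. The utility of a policy $\pi$ under a reward $r$ is $u_r(\pi)=\mathbb E_{x,\,y\sim\pi(\cdot|x)}\,r(x,y)$.

**Step 1: Reference policy and population.** The reference policy $\pi_{\rm ref}$ has full support. Each annotator $h$ in a finite set $\mathcal H$ has a reward $r_h$ and prefers $y$ to $y'$ with probability $\sigma(r_h(x,y)-r_h(x,y'))$, where $\sigma$ is the logistic function. This is the Bradley–Terry (BT) model. We assume *range* $B$, meaning $|r_h(x,y)-r_h(x,y')|\le B$, and abbreviate $u_{r_h}$ to $u_h$.

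Comparisons do not determine the level of a reward, but a minimum over rewards depends on it. We therefore *center* all rewards, true and fitted, so that $\mathbb E_{y\sim\pi_{\rm ref}(\cdot|x)}r(x,y)=0$. Utility then measures improvement over the reference policy.

**Step 2: Reward modelling.** A *pool* is a probability vector $w$ on $\mathcal H$. Its *fit* $\hat r_w$ minimizes the expected BT cross-entropy over all centered functions. Here the annotator is drawn from $w$, and the query is drawn independently from a full-support distribution. A pool consisting of one annotator $h$ returns $r_h$. In general the fit differs from the *average* $r_w=\sum_h w_hr_h$.

**Step 3: RL fine-tuning.** For $\beta>0$, the maximizer of $u_r(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$ is $\pi_r\propto\pi_{\rm ref}\,e^{r/\beta}$. The *MaxMin policy* of rewards $r^1,\dots,r^k$ maximizes $\min_j u_{r^j}(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$.

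We evaluate a policy by the objective of Chakraborty et al. (2024), applied to the true rewards:
$$
W(\pi)=\min_{h\in\mathcal H}u_h(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad \mathrm{Gap}(\pi)=W^*-W(\pi).
$$
Here $W^*$ is the maximum of $W$, attained at $\pi^*$. Since $W(\pi_{\rm ref})=0$, the value $W^*$ is the total gain available from alignment.

## 3 An Impossibility Result for MaxMin-RLHF with Clustered Annotators

We first define clusterings, then show how pooling distorts a reward, and finally bound the resulting welfare.

### 3.1 Clusterings

**Definition 1.** A *soft clustering* sends annotator $h$ to cluster $j\in[k]$ with probability $q(j|h)$. It is *hard* if these probabilities are all $0$ or $1$. A nonempty cluster $j$ defines the pool $w_j(h)\propto q(j|h)$. The clustering's policy $\hat\pi$ is the MaxMin policy of the fits $\hat r_{w_j}$.

The EM procedure of Chakraborty et al. (2024, Algorithm 2) returns a hard clustering.

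### 3.2 Reward Mismatch Due to Pooling

A *binary instance* has responses $y=\pm1$ and a uniform reference policy. Every centered reward then has the form $r(x,y)=y\,\theta(x)/2$, which is a linear reward class with one feature per prompt. We write $\theta_h$ for the parameter of $r_h$ and $\hat\theta_w$ for that of $\hat r_w$. For functions of the prompt, $\mathbb E$ and $\|\cdot\|$ denote the mean and the $L^2$ norm. For pools, $|w|^2=\sum_hw_h^2$.

**Lemma 1.** *Fix $B>0$. There are constants $\mu,\nu,\kappa,L>0$, depending only on $B$, with the following property. For every positive multiple $n$ of $4$ and every $\varepsilon\in(0,1/4]$, some binary instance with range $B$, $n$ annotators and $d=4\lceil\varepsilon^{-2}\log n\rceil$ prompts satisfies:*

*(a) $\mathbb E\,\theta_h=\mu$ for every $h$. Moreover, $\mathcal H$ splits into quadruples, and within each quadruple the $\theta_h$ average to the constant function $\mu$.*

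*(b) $\|\hat\theta_w+\nu\|\le L\sqrt{|w|^2+\varepsilon}$ for every pool $w$.*

*(c) $\mathbb E\,\hat\theta_w\le\mu-\kappa(1-|w|^2)$ for every pool $w$.*

**Proof Sketch.** Each annotator strongly prefers $+1$ on a quarter of the prompts and mildly prefers $-1$ on the rest. An error-correcting code makes these quarters nearly independent across annotators. A pool's fit counts votes, so it undervalues the strong preferences. The full proof is in Appendix D.

**Remark.** Every annotator gains from a uniform shift toward $+1$. When $\varepsilon$ is small, part (b) says that every large pool appears to lose from that shift.

### 3.3 Impossibility of Alignment

**Theorem 1 (Every clustering fails).** *On the instance of Lemma 1, for every $\beta>0$, we have $W^*=\beta\log\cosh\frac{\mu}{2\beta}>0$ and the following hold.*

*(i) Every hard or soft clustering with $k$ clusters satisfies*
$$W(\hat\pi)\le \frac{2L}{\nu}\sqrt{\frac kn+\varepsilon}\;W^*.$$
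*This remains true if the minimum in $W(\hat\pi)$ is replaced by the average over annotators.*

*(ii) Every hard clustering with $k<n$ clusters satisfies $\mathrm{Gap}(\hat\pi)\ge c$, where $c>0$ depends only on $B$ and $\beta$.*

*(iii) There are four annotators whose MaxMin policy is $\pi^*$.*

**Proof Sketch.** The MaxMin policy never leaves a cluster with negative fitted utility. By Lemma 1(b), the largest cluster therefore blocks the shift that everyone wants. For (ii), Lemma 1(c) shows that near $\pi^*$ every cluster with two or more members looks worse off than every singleton. Only distorted rewards would then determine the policy, which forces it away from $\pi^*$. The full proof is in Appendix E.

**Remark.** With $\varepsilon=1/4$, part (ii) shows that $e^{\Omega(d)}$ hard clusters are needed to bring the gap below $c$. Exponential growth is the right order for binary instances. To see this, cluster the vectors $\theta_h\in[-B,B]^d$ by cubes of side $\delta$. Each fit stays in its cube, so the objective changes by at most $\delta/2$. Hence $\lceil2B/\delta\rceil^d$ clusters give a gap of at most $\delta$.

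## 4 Juries and Averaged Rewards: Two Possibilities

Theorem 1 uses two features of MaxMin-RLHF: every annotator is assigned to a cluster, and each cluster pools its comparisons. We relax these one at a time.

### 4.1 The Sharp Price of $k$ Reward Models

**Definition 2.** A *$k$-reward policy* is $\pi_r$ with $r=\sum_{j=1}^k\alpha_j\hat r_{w_j}$, for arbitrary pools $w_j$ and arbitrary coefficients $\alpha_j\ge0$. A *jury* is a nonempty set of at most $k$ annotators. Its policy is the MaxMin policy of their individual rewards.

The pools may overlap and may omit annotators. By Lemma 2 in Appendix C, $k$-reward policies include the MaxMin policy of any $k$ fits. This remains so after shifting or positively rescaling the fits, or after changing the KL coefficient used in training.

Let $R_k$ be the supremum, over all instances of range $B$, of the infimum gap of a $k$-reward policy. Define $J_k$ in the same way for juries.

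**Theorem 2 (Sharp price).** *For all $k\ge1$ and $B,\beta>0$, we have $R_k\le J_k\le B^2/(\beta k)$. For fixed $B$ and $\beta$,*
$$
\lim_{k\to\infty}kR_k=\lim_{k\to\infty}kJ_k=\frac{B^2}{4\beta}.
$$
*The lower bound holds on binary instances with $(1+o(1))k$ annotators and $O(k^6\log k)$ prompts.*

**Proof Sketch.** The lower bound uses three kinds of prompts. The first forces $\sum_j\alpha_j\approx1$. On the second, all pooling biases have the same sign and cannot cancel. This forces almost all of the weight onto one leader per pool. Some annotator is then neglected, and the third kind of prompt charges $B^2/(4\beta k)$ for this.

Algorithm 1 gives the upper bound $B^2/(\beta k)$. For the sharp constant, we minimize the dual objective plus a fee for each juror, inversely proportional to a reward variance for that juror. The full proof is in Appendix F.

> **Algorithm 1: Jury selection by exchange**
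>
> 1. Start with any jury $S$.
> 2. Compute its policy $\pi$ and a worst-off annotator $h\in\mathcal H$ under $\pi$.
> 3. If $u_h(\pi)\ge\min_{i\in S}u_i(\pi)-B^2/(\beta k)$, return $\pi$.
> 4. Add $h$ to $S$ and compute the dual weights on $S$ (Lemma 2).
> 5. If $|S|=k+1$, remove a member of smallest weight. Go to line 2.

**Remark.** Since $R_k$ is nonincreasing, Theorem 2 gives $R_k\ge c'/k$ for every $k\ge1$, with $c'>0$ depending on $B$ and $\beta$. The case $k=1$ says that rebalancing the groups cannot always repair single-reward RLHF. The obstacle is how the reward is trained, since $\pi^*$ is always optimal for some weighted average of the true rewards (Lemma 2).

### 4.2 Averaging Rewards within Clusters

Return to hard clusterings of the whole population, but represent each cluster by the unweighted average of its members' rewards. Let $A_k$ be the supremum, over instances of range $B$, of the least gap of the resulting MaxMin policy over partitions into at most $k$ clusters.

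**Theorem 3 (Averaging).** *For all $B,\beta>0$ and $k\ge\max\{7,B/\beta\}$,*
$$
2^{-17}\frac{B^2}{\beta k^2}\le A_k\le400\,\frac{B^2}{\beta k^2}.
$$

**Proof Sketch.** We round the optimal dual weights at random to a quadratically spaced grid, and cluster annotators by their rounded weight. The dual error is $O(k^{-3})$. We then split off the worst-off annotator $\Theta(k)$ times, and one of these rounds has gap $O(k^{-2})$. The lower bound uses $2k$ annotators who all need slightly different weights. The full proof is in Appendix G.

**Remark.** These clusters collect annotators who need similar *weight*. Their preferences may be unrelated.

## 5 Conclusions

For fixed $B$ and $\beta$, the worst-case number of reward models needed to reach a small gap $\delta$ depends on how the models are built.

| Construction | Reward models needed |
|---|---|
| Hard clusters of all annotators, pooled BT fits | unbounded |
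| BT fits on arbitrary pools, or a jury | $(1+o(1))\,B^2/(4\beta\delta)$ |
| Hard clusters of all annotators, averaged rewards | $\Theta\big(B/\sqrt{\beta\delta}\big)$ |

These results concern exact fits in an unrestricted class, and Theorem 1 relies on centering. The upper bounds use the individual rewards to select the jury or partition. They count the reward models used in the final fine-tuning and do not bound the data needed for that selection.

## Impact Statement

A policy that is fair to every fitted cluster can still deny individuals most of the benefit of alignment. Fairness audits should therefore measure outcomes for individuals as well as for clusters.

## References

- M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 40(1), 2008.
- J. Brodkey, R. Tamez, and A. Roth. Groupwise distortion guarantees for preference-based alignment. arXiv:2610.05450, 2026.
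- S. Chakraborty, J. Qiu, H. Yuan, A. Koppel, D. Manocha, F. Huang, A. S. Bedi, and M. Wang. MaxMin-RLHF: Alignment with diverse human preferences. *ICML*, 2024. arXiv:2402.08925.
- K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), 2010.
- P. Gölz, N. Haghtalab, and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749, 2025.
- D. Halpern, E. Micha, A. D. Procaccia, and I. Shapira. Pairwise calibrated rewards for pluralistic alignment. arXiv:2506.06298, 2025.
- C. W. Kim, J. Moondra, R. Nahavandi, A. Perrault, M. Tambe, and S. Gupta. Many preferences, few policies: Compact portfolios for multi-objective LLM alignment. arXiv:2604.04144, 2026.
- A. Mukherjee, M. Bullo, and D. Gündüz. SharedRep-RLHF: A shared representation approach to RLHF with diverse preferences. arXiv:2509.03672, 2025.
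- C. Park, M. Liu, D. Kong, K. Zhang, and A. Ozdaglar. RLHF from heterogeneous feedback via personalization and preference aggregation. arXiv:2405.00254, 2024.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning, and C. Finn. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
- S. Sana, J. Wu, and M. T. Wells. Democratic preference alignment via sortition-weighted RLHF. arXiv:2602.05113, 2026.
- A. Siththaranjan, C. Laidlaw, and D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024.
- H. Zhong, Z. Deng, W. J. Su, Z. S. Wu, and L. Zhang. Provable multi-party reinforcement learning with diverse human feedback. arXiv:2403.05006, 2024.

## A Notations

| Notation | Description |
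|---|---|
| $\lambda$, $\mathbf 1_h$ | a probability vector on $\mathcal H$; the point mass at $h$ |
| $r_\lambda$, $u_\lambda$, $\pi_\lambda$ | the average $\sum_h\lambda_hr_h$, its utility, and its optimal policy |
| $\Phi(r)$ | $\beta\,\mathbb E_x\log\mathbb E_{y\sim\pi_{\rm ref}}e^{r(x,y)/\beta}$ |
| $D(\lambda)$ | the dual objective $\Phi(r_\lambda)$ |
| $g_h(\lambda)$, $g(\lambda)$ | $u_\lambda(\pi_\lambda)-u_h(\pi_\lambda)$, and its maximum over $h$ |
| $\mathrm{Var}_\pi(e)$ | $\mathbb E_x\mathrm{Var}_{y\sim\pi}\,e(x,y)$ |

## B Context of Related Works

**Pooling diverse preferences.** Siththaranjan et al. (2024) connect pooled BT fits to the Borda count. Gölz et al. (2025) bound the resulting loss in average utility. Brodkey et al. (2026) give groupwise guarantees for policies that can condition on known groups. The device of letting many mild preferences outvote a few strong ones appears in the first two papers, and we borrow it. Lemma 1 makes it act on every pool simultaneously, which is what defeats every clustering.

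**Small sets of rewards or policies.** Park et al. (2024) also study clustering, for the purpose of personalization. Halpern et al. (2025) show that $O(1/\delta)$ rewards reproduce pairwise vote shares to squared error $\delta$. Kim et al. (2026) build portfolios that contain a good policy for every reward weighting. Sana et al. (2026) train on representative panels drawn by sortition. Our target is different: one policy, judged by its worst-off individual.

**Coresets.** A jury is a coreset for the dual problem. The order $1/k$ for coresets is known (Clarkson, 2010), and Algorithm 1 is the exchange method of Bădoiu and Clarkson (2008). They also found the optimal coreset size for Euclidean enclosing balls, using a simplex that inspires our neglected-annotator example. The new parts of Theorem 2 are the sharp constant for the KL-regularized objective and the lower bound against all pools and all nonnegative combinations. The rounding in Theorem 3 is in the spirit of Maurey's sampling argument (Pisier, 1981), and the refinement is a fully corrective Frank–Wolfe iteration.

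## C Preliminary Results

The facts in this appendix are standard. Substituting the formula for $\pi_r$, as in Rafailov et al. (2023), gives
$$
u_r(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})=\Phi(r)-\beta\,\mathrm{KL}(\pi\|\pi_r).\tag{1}
$$
Taylor's theorem gives, for some $t'$ between $0$ and $t$,
$$
\Phi(r+te)=\Phi(r)+t\,u_e(\pi_r)+\frac{t^2}{2\beta}\mathrm{Var}_{\pi_{r+t'e}}(e).\tag{2}
$$
In particular, $\Phi$ is convex.

**Lemma 2.** *Let the probability vector $\alpha$ minimize $\Phi(\sum_j\alpha_jr^j)$, and put $r=\sum_j\alpha_jr^j$. Then $\pi_r$ is the unique MaxMin policy of $r^1,\dots,r^k$, with value $\Phi(r)$. These dual weights $\alpha$ are supported on the indices that minimize $u_{r^j}(\pi_r)$.*

*Proof.* By (2), the partial derivative in $\alpha_j$ is $u_{r^j}(\pi_r)$, so the last claim is the first-order condition. It implies that the MaxMin objective at $\pi_r$ equals $\Phi(r)$. At any other policy the objective is at most the left side of (1), which is less than $\Phi(r)$. ∎

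Let $\lambda^*$ minimize $D$, and put $r^*=r_{\lambda^*}$. Then $\pi^*=\pi_{\lambda^*}$ and $W^*=D(\lambda^*)$. By (1),
$$
\mathrm{Gap}(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^*)+\Big(u_{\lambda^*}(\pi)-\min_hu_h(\pi)\Big),\tag{3}
$$
and both terms are nonnegative. Also $g(\lambda)=D(\lambda)-W(\pi_\lambda)$ and $W(\pi_\lambda)\le W^*\le D(\lambda)$. Hence
$$
\mathrm{Gap}(\pi_\lambda)\le g(\lambda),\qquad D(\lambda)-W^*\le g(\lambda).\tag{4}
$$
The function $r_h-r_\lambda$ has range at most $2B$, so its variance is at most $B^2$. For any real $t$, (2) gives
$$
D\big((1-t)\lambda+t\mathbf 1_h\big)\le D(\lambda)-t\,g_h(\lambda)+\frac{t^2B^2}{2\beta}.\tag{5}
$$
The choice $t=-\lambda_h/(1-\lambda_h)$ removes $h$ from the support.

**Binary instances.** Describe a policy by $m(x)=\mathbb E[y|x]$. A reward with parameter $\theta$ has utility $\mathbb E[\theta m]/2$, and its optimal policy is $m=\tanh\frac{\theta}{2\beta}$. Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give
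$$
\mathrm{KL}(\pi\|\pi')\ge\tfrac12\|m-m'\|^2,\qquad \mathrm{KL}(\pi\|\pi_{\rm ref})\le\|m\|^2.\tag{6}
$$
The fit matches the pooled preference probability at each prompt, so
$$
\tanh(\hat\theta_w/2)=\sum_hw_h\tanh(\theta_h/2).\tag{7}
$$
In particular, $|\hat\theta_w|\le B$. Put $T=\tanh(B/2)$ and, for $z\in[-1,1]$,
$$
f(z)=2\,\mathrm{artanh}(Tz)=\sum_{p\text{ odd}}c_pz^p,\qquad c_p=2T^p/p.
$$
The function $f$ is odd, increasing, and strictly convex on $[0,1]$. It has $f(1)=B$ and is Lipschitz with constant $L=\sinh B$.

## D Proof of Lemma 1

**The code.** Let $N=\lceil\varepsilon^{-2}\log n\rceil$. Draw $n/4$ independent uniform words from $\mathbb Z_4^N$. Let $\mathcal H$ consist of their shifts by the four multiples of $(1,\dots,1)$, so that each drawn word gives a quadruple.

Two words in the same quadruple agree nowhere. Two words in different quadruples agree independently in each coordinate with probability $1/4$. By Hoeffding's inequality, their fraction of agreements exceeds $1/4+\varepsilon$ with probability at most $e^{-2N\varepsilon^2}\le n^{-2}$. So we can fix $\mathcal H$ with agreement fractions $\mathrm{ag}(h,h')\le1/4+\varepsilon$ for all $h\ne h'$.

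**The rewards.** Strict convexity gives $f(1/3)<B/3$. Choose $a\in(1/3,1/2)$ with $f(a)<B/3$. Prompts $(i,z)$ are uniform on $[N]\times\mathbb Z_4$, and
$$
\theta_h(i,z)=\begin{cases}B,&h_i=z,\\-f(a),&h_i\ne z.\end{cases}
$$
Part (a) holds with $\mu=(B-3f(a))/4>0$.

For a pool $w$, let $t(i,z)=\sum_{h:h_i=z}w_h$. By (7), $\hat\theta_w=f((1+a)t-a)$. We have $\mathbb E\,t=1/4$ and $\mathbb E\,t^2=\frac14\sum_{h,h'}w_hw_{h'}\,\mathrm{ag}(h,h')$. Since $\varepsilon\le1/4$, it follows that
$$
\|t-\tfrac14\|^2\le\frac{|w|^2+\varepsilon}{4},\qquad \mathbb E[t(1-t)]\ge\frac{1-|w|^2}{8}.\tag{8}
$$

**Part (b).** Let $\nu=f((3a-1)/4)>0$, so that $t=1/4$ corresponds to $\hat\theta_w=-\nu$. Then $\|\hat\theta_w+\nu\|\le L(1+a)\|t-\frac14\|$, and (8) gives the claim.

**Part (c).** Define
$$
\varphi(t)=tB-(1-t)f(a)-f((1+a)t-a).
$$
This function vanishes at $0$ and $1$. With $t_1=a/(1+a)$, it is convex on $[0,t_1]$ and concave on $[t_1,1]$. Its slope at zero is
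$$
\varphi'(0)=\sum_{p\text{ odd}}c_p\big[1-pa^{p-1}-(p-1)a^p\big].
$$
The bracket is zero for $p=1$. For $p\ge3$ it exceeds $1-(3p-1)2^{-p}\ge0$, because $a<1/2$. So $\varphi'(0)>0$.

Convexity gives $\varphi(t)\ge\varphi'(0)t$ on $[0,t_1]$. Concavity then gives $\varphi(t)\ge\varphi'(0)t_1(1-t)$ on $[t_1,1]$. Thus $\varphi(t)\ge t_1\varphi'(0)\,t(1-t)$ on $[0,1]$. Since $\mathbb E\,\hat\theta_w=\mu-\mathbb E\,\varphi(t)$, (8) proves (c) with $\kappa=t_1\varphi'(0)/8$. ∎

## E Proof of Theorem 1

**The optimum and part (iii).** Uniform weights on a quadruple give the constant parameter $\mu$. Its optimal policy is the constant $m^*=\tanh\frac{\mu}{2\beta}$. Under this policy every annotator has utility $\mu m^*/2$, so $g=0$. By (4), the policy is optimal both for the population and for the quadruple alone. Its value is $W^*=\beta\log\cosh\frac{\mu}{2\beta}$.

In the remaining parts, $m$ describes $\hat\pi$.

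**Part (i).** Some cluster $j$ has $\sum_hq(j|h)\ge n/k$. Its pool $w$ has entries at most $k/n$, so $|w|^2\le k/n$. Put $\eta=(L/\nu)\sqrt{k/n+\varepsilon}$ and $z=\|m\|\le1$.

The reference policy has MaxMin objective zero, so every fitted utility under $\hat\pi$ is nonnegative. By Lemma 1(b) and Cauchy–Schwarz,
$$
0\le\mathbb E[\hat\theta_wm]\le-\nu\,\mathbb E\,m+\nu\eta z.
$$
Hence $\mathbb E\,m\le\eta z$.

Let $\overline W\ge W(\hat\pi)$ be the average utility under $\hat\pi$ minus the KL penalty. By (1), $\overline W\le W^*$, which settles the case $\eta\ge1$. If $\eta<1$, then (6) gives
$$
\overline W\le\frac{\mu\eta z}{2}-\frac{\beta z^2}{2}\le\frac\eta2(\mu z-\beta z^2).
$$
By (6), the constant policy with mean $z/2$ has welfare at least $(\mu z-\beta z^2)/4$. Therefore $\overline W\le2\eta W^*$.

**Part (ii).** Some cluster has at least two members. Every such cluster has $|w|^2\le1/2$, so $\mathbb E\,\hat\theta_w\le\mu-\kappa/2$. Every singleton has mean $\mu$.

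Put $\rho=\|m-m^*\|$. The fitted utility of a cluster is within $B\rho/2$ of $m^*\,\mathbb E\,\hat\theta_w/2$. Suppose that $\rho<m^*\kappa/(4B)$. Then every nonsingleton cluster has strictly lower fitted utility than every singleton.

By Lemma 2, $m=\tanh\frac{\theta}{2\beta}$, where $\theta$ is a convex combination of fits of nonsingleton clusters. Thus $|\theta|\le B$ and $\|\theta-\mu\|\ge\kappa/2$. The mean value theorem gives $\rho\ge\frac{\kappa}{4\beta}\,\mathrm{sech}^2\frac{B}{2\beta}$. In all cases, therefore,
$$
\rho\ge\rho_0:=\min\Big\{\frac{m^*\kappa}{4B},\ \frac{\kappa}{4\beta}\,\mathrm{sech}^2\frac{B}{2\beta}\Big\}.
$$
By (3) and (6), $\mathrm{Gap}(\hat\pi)\ge\beta\rho_0^2/2$. ∎

## F Proof of Theorem 2

By Lemma 2, a jury's policy is a $k$-reward policy, so $R_k\le J_k$.

### F.1 The lower bound

Let $k$ be large. Implied constants in this subsection depend only on $B$ and $\beta$. Put $\tau=k^{-1/5}$ and $n=k+\lceil\tau k\rceil$. Consider the binary instance below, where $s$ is uniform on $\{\pm1\}^n$.

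| Prompts | Total probability | $\theta_h$ | $\hat\theta_w$, by (7) |
|---|---|---|---|
| $\star$ | $\tau$ | $B$ | $B$ |
| $(1,s)$ | $\tau$ | $B(1+s_h)/2$ | $f\big((1+\langle w,s\rangle)/2\big)$ |
| $(0,s)$ | $1-2\tau$ | $Bs_h$ | $f(\langle w,s\rangle)$ |

The function $D$ is convex and symmetric, so we may take $\lambda^*$ uniform. Let $\theta^*$ be the average of the $\theta_h$, and let $m^*=\tanh\frac{\theta^*}{2\beta}$.

Take a $k$-reward policy $\pi$, with $\theta=\sum_j\alpha_j\hat\theta_{w_j}$ and $m=\tanh\frac{\theta}{2\beta}$. We may assume that $\mathrm{Gap}(\pi)\le B^2/(\beta k)$. By (3) and (6), on each of the three blocks,
$$
\mathbb E\big[(m-m^*)^2\mid\text{block}\big]=O\big(1/(\tau k)\big)=O(\tau^4).\tag{9}
$$

**Step 1: the total weight is close to one.** Let $A=\sum_j\alpha_j$. At the prompt $\star$, (9) says that $|\tanh\frac{AB}{2\beta}-\tanh\frac{B}{2\beta}|=O(\tau^2)$. Hence $A=1+O(\tau^2)$, and so $|\theta|\le2B$ everywhere. On this range the map $\theta\mapsto m$ has a Lipschitz inverse. Thus (9) also holds with $\theta-\theta^*$ in place of $m-m^*$.

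**Step 2: there is little pooling.** Choose a *leader* $h_j$ of largest weight in $w_j$, and put $\delta_j=1-w_j(h_j)$. For $t\in[0,1]$,
$$
Bt-f(t)=\sum_{p\text{ odd}}c_p(t-t^p)\ge c_3\,t(1-t).
$$
For $t=(1+\langle w_j,s\rangle)/2$, we have $\mathbb E_s[t(1-t)]=(1-|w_j|^2)/4\ge\delta_j/4$. With $\Delta=\sum_j\alpha_j\delta_j$, this gives
$$
\mathbb E_s\,\theta(1,s)\le AB/2-c_3\Delta/4.
$$
Since $\mathbb E_s\,\theta^*(1,s)=B/2$, Step 1 implies that $\Delta=O(\tau^2)$.

**Step 3: one annotator is neglected.** For $b\in\{0,1\}$, define
$$
I_h^b=\mathbb E_s[s_h\,m(b,s)]=\tfrac12\,\mathbb E_s\big[m(b,s^{h+})-m(b,s^{h-})\big],
$$
where $s^{h\pm}$ is $s$ with coordinate $h$ set to $\pm1$. Every fit is nondecreasing in each coordinate of $s$, so $I_h^b\ge0$. The utilities are
$$
u_h(\pi)=(1-2\tau)\frac B2I_h^0+\tau\frac B4I_h^1+(\text{a term independent of }h).\tag{10}
$$
At least $\tau k$ annotators lead no pool, and their weights $\sum_j\alpha_jw_j(h)$ sum to at most $\Delta$. One of them, $h_0$, therefore has weight $O(\tau/k)$. Flipping $s_{h_0}$ changes $\theta$ by at most $2L$ times this weight. Hence $I_{h_0}^0$ and $I_{h_0}^1$ are both $O(\tau/k)$.

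**Step 4: the average annotator does better.** We work on block $0$. Raising $s_{h_j}$ from $-1$ to $1$ takes $\langle w_j,s\rangle$ from at most $-1+2\delta_j$ to at least $1-2\delta_j$. It therefore raises $\hat\theta_{w_j}$ by at least $2B-4L\delta_j$. By monotonicity, raising $s_h$ raises $\theta$ by at least
$$
v_h=\sum_{j:h_j=h}\alpha_j(2B-4L\delta_j)_+.
$$
These amounts satisfy $\sum_hv_h\ge2BA-4L\Delta=2B-O(\tau^2)$.

Write $m_\pm=m(0,s^{h\pm})$. Since $dm/d\theta=(1-m^2)/(2\beta)$,
$$
m_+-m_-\ge\frac{v_h}{2\beta}\big(1-\max\{m_+^2,m_-^2\}\big)\ge\frac{v_h}{2\beta}\big(1-m_+^2-m_-^2\big).
$$
We have $\mathbb E_s\,m^*(0,s)^2=O(1/n)$. So (9) gives $\mathbb E_s[m_+^2+m_-^2]=2\,\mathbb E_s\,m(0,s)^2=O(\tau^4)$. Consequently,
$$
\frac1n\sum_hI_h^0\ge\big(1-O(\tau^2)\big)\frac{B}{2\beta n}.
$$
Combining this with (3), (10) and Step 3,
$$
\mathrm{Gap}(\pi)\ge\frac1n\sum_hu_h(\pi)-u_{h_0}(\pi)\ge\big(1-O(\tau)\big)\frac{B^2}{4\beta k}.
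$$

**Step 5: polynomially many prompts suffice.** Replace the uniform law of $s$ by the empirical law of $M$ independent samples. By (7), the fits at the remaining prompts do not change.

First consider parameters $(\alpha,w_1,\dots,w_k)$ with $A\le2$. For each $h$, the quantity $u_h(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$ is the mean over $s$ of an $O(1)$-bounded function. That function is $O(1)$-Lipschitz in these $O(k^2)$ parameters for the $\ell_1$ norm. A $k^{-2}$-net of the parameter set has size $e^{O(k^2\log k)}$.

By Hoeffding's inequality and a union bound, some sample of size $M=O(k^6\log k)$ changes all these quantities by $O(k^{-2})$, and does the same for the original $\pi^*$. So each gap decreases by at most $O(k^{-2})$.

If instead $A>2$, reset $m(\star)$ to $\tanh\frac{B}{2\beta}$. By strict concavity, this raises every annotator's regularized utility by $\Omega(\tau)$. The gap is then $\Omega(\tau)$, which exceeds the claimed bound. ∎

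### F.2 The upper bound for every $k$

Let $\lambda$ be the dual weights of the current jury in Algorithm 1. By Lemma 2, line 3 tests whether $g(\lambda)\le B^2/(\beta k)$.

If the test fails, then (5) with $t=1/k$ shows that line 4 lowers the jury's dual value by more than $B^2/(2\beta k^2)$.

A member $i$ removed in line 5 has weight at most $1/(k+1)$. If this weight is zero, removal costs nothing. Otherwise $g_i=0$ by Lemma 2, and removal is a step with $|t|\le1/k$. By (5), it raises the dual value by at most $B^2/(2\beta k^2)$.

The dual value thus decreases strictly in every round. There are finitely many juries, so the algorithm stops. By (4), the final jury satisfies
$$
\mathrm{Gap}(\pi_\lambda)\le\frac{B^2}{\beta k},\qquad D(\lambda)-W^*\le\frac{B^2}{\beta k}.\tag{11}
$$

### F.3 The sharp upper bound

Fix $\delta\in(0,1)$ and let $\gamma>0$ be small. Implied constants and the threshold on $\gamma$ depend only on $B$, $\beta$ and $\delta$, and not on the instance. Define
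$$
V_h=\mathrm{Var}_{\pi^*}(r_h-r^*)+\delta B^2.
$$
Let $\lambda$ minimize the lower semicontinuous function
$$
D(\lambda)+\sum_{h:\lambda_h>0}\frac{\beta\gamma^2}{2V_h}\tag{12}
$$
over the simplex, and let $S$ be its support. Then $\lambda$ minimizes $D$ among vectors supported in $S$. So $\pi_\lambda$ is the MaxMin policy of $S$, and $g_h(\lambda)=0$ for $h\in S$.

**Step 1: $\pi_\lambda$ is close to $\pi^*$.** Evaluate (12) at the dual weights of a jury of size at most $\lceil1/\gamma\rceil$ given by (11). This shows that $D(\lambda)-W^*=O(\gamma)$. By (2),
$$
D(\lambda)-W^*=\big(u_\lambda(\pi^*)-u_{\lambda^*}(\pi^*)\big)+\frac1{2\beta}\mathrm{Var}_{\pi'}(r_\lambda-r^*)
$$
for an intermediate policy $\pi'\ge e^{-2B/\beta}\pi^*$. The first term is nonnegative by Lemma 2. The second equals $\beta\,\mathrm{KL}(\pi^*\|\pi_\lambda)$ by (1). Therefore
$$
\mathrm{KL}(\pi^*\|\pi_\lambda)=O(\gamma),\qquad\mathrm{Var}_{\pi^*}(r_\lambda-r^*)=O(\gamma).\tag{13}
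$$

**Step 2: a sharper form of (5).** For $|t|\le1$, let $\pi_t$ be the optimal policy for $r_\lambda+t(r_h-r_\lambda)$. Its ratio to $\pi_\lambda$ lies between $e^{-2B|t|/\beta}$ and $e^{2B|t|/\beta}$. By (13) and Pinsker's inequality, its prompt-averaged total variation distance from $\pi^*$ is $O(\sqrt\gamma+|t|)$.

The variance of a function of range $2B$ changes by at most $4B^2$ times this distance. By (13), replacing $r_\lambda$ with $r^*$ changes it by a further $O(\sqrt\gamma)$. Hence
$$
\mathrm{Var}_{\pi_t}(r_h-r_\lambda)\le\mathrm{Var}_{\pi^*}(r_h-r^*)+O(\sqrt\gamma+|t|).
$$
So there is $t_0\in(0,\delta]$, depending only on $B,\beta,\delta$, such that for all small $\gamma$, all $h$ and all $|t|\le t_0$,
$$
D\big((1-t)\lambda+t\mathbf 1_h\big)\le D(\lambda)-t\,g_h(\lambda)+\frac{t^2V_h}{2\beta}.\tag{14}
$$

**Step 3: the gap is small.** For $h\notin S$, take $t=\beta\gamma/V_h$, which is at most $t_0$ for small $\gamma$. Minimality in (12), together with (14), gives
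$$
t\,g_h(\lambda)\le\frac{t^2V_h}{2\beta}+\frac{\beta\gamma^2}{2V_h}=t\gamma.
$$
Thus $\mathrm{Gap}(\pi_\lambda)\le g(\lambda)\le\gamma$.

**Step 4: the jury is small.** At most $2/t_0$ members of $S$ have $\lambda_h>t_0/(1+t_0)$. For any other member, $t=\lambda_h/(1-\lambda_h)$ is at most $t_0$, and the step $-t$ removes it. Minimality and (14) give $t^2V_h/(2\beta)\ge\beta\gamma^2/(2V_h)$. Since $t=(1+t)\lambda_h\le(1+\delta)\lambda_h$, we obtain
$$
\lambda_hV_h\ge\frac{\beta\gamma}{1+\delta}.
$$
On the other hand, each $r_h$ has variance at most $B^2/4$. By (13), for small $\gamma$,
$$
\sum_h\lambda_hV_h=\sum_h\lambda_h\mathrm{Var}_{\pi^*}(r_h)-\mathrm{Var}_{\pi^*}(r_\lambda)+\mathrm{Var}_{\pi^*}(r_\lambda-r^*)+\delta B^2\le\Big(\frac14+2\delta\Big)B^2.
$$
It follows that
$$
|S|\le(1+\delta)\Big(\frac14+2\delta\Big)\frac{B^2}{\beta\gamma}+\frac2{t_0}.
$$
For large $k$, choose $\gamma$ so that the right side equals $k$. This gives $\limsup_kkJ_k\le(1+\delta)(\frac14+2\delta)B^2/\beta$. Letting $\delta\to0$ completes the proof. ∎

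## G Proof of Theorem 3

The convex combinations of cluster averages are exactly the rewards $r_\lambda$ with $\lambda$ constant on each cluster. By Lemma 2, the policy of a partition is $\pi_\lambda$, where $\lambda$ minimizes $D$ among such vectors.

### G.1 The upper bound

Let $\ell=\lfloor(k-1)/3\rfloor$, so that $\ell\ge2$ and $\ell\ge k/5$. It suffices to find a partition with gap at most $16B^2/(\beta\ell^2)$. Centering gives $|u_h|\le B$, so $g\le2B$ for every partition. We may therefore assume that $\beta\ell^2\ge8B$. We may also assume that $|\mathcal H|>k$.

**Rounding.** For the $\ell$ annotators with the largest $\lambda_h^*$, set $\Lambda_h=\lambda_h^*$. Every other weight is at most $1/\ell$. Round each of these, independently and without bias, to a neighboring point $\Lambda_h$ of the grid $\{i^2/\ell^3:0\le i\le\ell\}$. Weights already on the grid stay fixed.

If $\lambda_h^*$ lies between consecutive grid points $a<b$, then $b-a\le2/\ell^2$ and
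$$
\mathrm{Var}\,\Lambda_h=(\lambda_h^*-a)(b-\lambda_h^*)\le\lambda_h^*(\sqrt b-\sqrt a)^2=\lambda_h^*/\ell^3.
$$
So the variances sum to at most $\ell^{-3}$. Put $A=\sum_h\Lambda_h$. By Chebyshev's inequality, $\Pr(A<1/2)\le4/\ell^3\le1/2$.

Let $e_h$ be $r_h-r^*$ minus its conditional mean under $\pi^*(\cdot|x)$. Then $|e_h|\le2B$ and $\sum_h\lambda_h^*e_h=0$. Define
$$
Z=\sum_h(\Lambda_h-\lambda_h^*)e_h,\qquad\Psi(Z)=\beta\,\mathbb E_x\log\mathbb E_{y\sim\pi^*}e^{Z/\beta}.
$$
The vector $\Lambda$ vanishes outside the support of $\lambda^*$, and on that support $u_h(\pi^*)=u_{\lambda^*}(\pi^*)$. So, when $A>0$, the function $r_{\Lambda/A}-r^*$ differs from $Z/A$ by a function of $x$ with mean zero. Hence
$$
D(\Lambda/A)-W^*=\Psi(Z/A).
$$
The map $t\mapsto\Psi(tZ)$ is convex, nonnegative by Jensen's inequality, and zero at $t=0$. Thus $\Psi(Z/A)\le\Psi(2Z)$ whenever $A\ge1/2$.

For fixed $(x,y)$, the variable $2Z/\beta$ is a sum of independent centered terms, each at most $8B/(\beta\ell^2)\le1$ in absolute value. Such a term $X$ satisfies $\mathbb E\,e^X\le e^{\mathbb EX^2}$. Jensen's inequality now gives
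$$
\mathbb E\,\Psi(2Z)\le\frac{16B^2}{\beta\ell^3}.
$$
By Markov's inequality, $\Psi(2Z)$ exceeds three times this bound with probability at most $1/3$. Some outcome therefore has both $A\ge1/2$ and $D(\Lambda/A)-W^*\le48B^2/(\beta\ell^3)$.

Let $P_0$ be the partition by the value of $\Lambda_h$ in this outcome. It has at most $2\ell+1$ clusters.

**Refinement.** Given $P_i$, let $\lambda^i$ be its optimal weights. Form $P_{i+1}$ by making a worst-off annotator $h$ under $\pi_{\lambda^i}$ a singleton. For $t=4/\ell^2\le1$, the vector $(1-t)\lambda^i+t\mathbf 1_h$ is constant on the clusters of $P_{i+1}$. By (5),
$$
t\,g(\lambda^i)\le D(\lambda^i)-D(\lambda^{i+1})+\frac{t^2B^2}{2\beta}.
$$
Sum over $0\le i<\ell$ and use $D(\lambda^\ell)\ge W^*$. This gives
$$
\min_{i<\ell}g(\lambda^i)\le\frac{48B^2}{\beta\ell^4t}+\frac{tB^2}{2\beta}=\frac{14B^2}{\beta\ell^2}.
$$
Each of these partitions has at most $3\ell+1\le k$ clusters, and (4) gives the bound.

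### G.2 The lower bound

Take $n=2k$ annotators, one prompt, responses $y\in\{\pm1\}^n$, and a uniform reference policy. For $h=1,\dots,n$, set
$$
r_h(y)=a_hy_h,\qquad a_h=\frac B4\Big(1+\frac hn\Big)\in\Big[\frac B4,\frac B2\Big].
$$
A product policy with means $m_h$ has utilities $a_hm_h$ and KL cost $\sum_h\psi(m_h)$. Here $\psi(m)$ is the divergence of a sign with mean $m$ from a uniform sign. It is convex, and $m^2/2\le\psi(m)\le m^2$ by (6).

Put $v=B^2/(32\beta n)$. The means $v/a_h$ are at most $1$ because $k\ge B/\beta$. The product policy with these means shows that
$$
W^*\ge v-\frac{16\beta nv^2}{B^2}=\frac{B^2}{64\beta n}.
$$

Now fix a partition into at most $k$ clusters. Its policy is a product policy with $m_h=\tanh(\lambda_ha_h/\beta)$, where $\lambda$ is constant on clusters. Let $u=\min_ha_hm_h\ge0$. If $u\le B^2/(128\beta n)$, the gap is at least $B^2/(128\beta n)$, which suffices.

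Suppose instead that $u>B^2/(128\beta n)$. At least $k$ annotators $h$ share a cluster with some $h'<h$. For these, $m_h\ge m_{h'}$ and $a_h/a_{h'}\ge1+\frac1{2n}$. Hence $m_h\ge(1+\frac1{2n})\,u/a_h$.

Lower every mean to $u/a_h$. The minimum utility stays the same, and no term of the KL cost increases. By convexity and $\psi(0)=0$, each of those $k$ terms falls by at least
$$
\frac{\psi(u/a_h)}{2n}\ge\frac{u^2}{B^2n}.
$$
The partition's policy therefore has
$$
\mathrm{Gap}\ge\frac{\beta u^2}{2B^2}\ge2^{-17}\frac{B^2}{\beta k^2}.\qquad∎
$$
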